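# Optimal Pricing Experiments for Identifying a Separable Representative Consumer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much experimentation is needed to identify, up to a constant shift, a separable representative consumer model with $n\ge2$ products. The perturbation functions have $D$-Lipschitz derivatives. The seller knows $D$ and a bound $P$ on the choke prices, and may post any nonnegative prices. Yan, Natarajan, Teo and Cheng (2022) obtain error $O(D\epsilon)$ from $(n+1)^{\lceil1/\epsilon^2\rceil}$ experiments whose prices depend on the unknown model. For fixed $P/D$ and small $\epsilon$, we show that $\Theta(n/\epsilon)$ adaptive experiments are necessary and sufficient. These experiments tolerate share errors of size $\epsilon$ and recover the pricing objective uniformly within $O(D\epsilon)$, independently of $n$. If shares are exact but prices must be chosen in advance, possibly at random, the optimal number is $\Theta(n/\epsilon+1/(\epsilon\log n)^2)$. If prices are adaptive and only individual purchases are observed, the optimal number of customers is $\Theta(n\epsilon^{-3}\log(n/\epsilon))$. It falls to $\Theta(n\epsilon^{-2}\log(n/\epsilon))$ when $n\ge3$ and the perturbations are strongly convex with a fixed, known condition bound $\kappa\ge4$.

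*Key words:* Representative Consumer Model, Pricing Experiments, Identification, Adaptivity, Minimax Sample Complexity

## 1. Introduction

A seller of substitutable products can learn demand by posting trial prices and recording market shares. Each trial takes time and forgoes revenue. How many trials are needed before the demand model, and with it the objective of the pricing problem, is known to a given accuracy?

Yan et al. (2022) study this question for a nonparametric, separable representative consumer model. Their Theorem 3 identifies the model within $O(D\epsilon)$ from $(n+1)^{\lceil1/\epsilon^2\rceil}$ experiments whose demands cover the simplex. As they point out, the prices that induce this cover depend on the model being sought. Their Theorem 4 uses random prices instead, at an extra logarithmic cost when the induced demands hit the covering balls uniformly. When observed demands have Euclidean error at most $\epsilon_S$, their Theorem 5 bounds the error in the pricing objective by $4D\sqrt{2n(n\epsilon_S^2+\epsilon^2)}$.

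This paper replaces these bounds with optimal ones. The main device is to use one product as a measuring instrument, which we call a *probe*. The price at which the probe starts to sell reveals the Lagrange multiplier of the consumer's problem. Once the multiplier is known, the other products can be studied one at a time, and the simplex need not be covered.

### 1.1. The Separable Representative Consumer Model

There are $n\ge2$ products and an outside option $0$, whose price is $p_0=0$. Let $\Delta_n$ be the unit simplex in $\mathbb R^{n+1}$. At prices $\boldsymbol p\ge0$, the demand $\boldsymbol x(\boldsymbol p)$ solves

$$\min_{\boldsymbol x\in\Delta_n}\ \sum_{j=0}^n\big(p_jx_j+C_j(x_j)\big),\tag{1}$$

where each perturbation function $C_j$ is convex and continuously differentiable on $[0,1]$. As in Yan et al. (2022), price sensitivity is normalized to one and base utilities are absorbed into $C_j$. We write $g_j=C_j'$ and call $\boldsymbol g=(g_0,\dots,g_n)$ the model.

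**Remark 1.** Adding the same constant to every $g_j$ does not change demand. Identification is therefore possible only up to a common shift.

Suppose that the $g_j$ are $D$-Lipschitz and that choke prices are at most $P$, with $D$ and $P$ known. Section 4 states the assumptions in full. For fixed $P/D$ and small $\epsilon$, our contributions are the following.

- **Adaptive experiments.** An explicit procedure identifies the model within $O(D\epsilon)$ from $O(n/\epsilon)$ experiments, and this order is optimal. If the share noise satisfies $\epsilon_S\le\epsilon$, the error in the pricing objective is at most $36D\epsilon$. An error of order $D\epsilon_S$ is unavoidable.
- **Nonadaptive experiments.** With exact shares and possibly random prices chosen in advance, the optimal number is $\Theta(n/\epsilon+1/(\epsilon\log n)^2)$. Adaptivity thus gives a quadratic saving for fixed $n$.
- **Purchase records.** With adaptive prices, the optimal number of customers is $\Theta(n\epsilon^{-3}\log(n/\epsilon))$. If $n\ge3$ and the slopes of the $g_j$ lie in $[D/\kappa,D]$ for a fixed, known $\kappa\ge4$, it is $\Theta(n\epsilon^{-2}\log(n/\epsilon))$. The latter design records only whether the probe sold and estimates no market share directly.

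Section 2 reviews earlier work, and Section 3 records the optimality conditions. Section 4 presents the designs and the theorems. Section 5 concludes, and Appendix A contains the longer proofs.

## 2. Literature Review

### 2.1. Identifying and Estimating Perturbed Utility Models

Model (1) appears as the marginal distribution model of Natarajan et al. (2009) and is closely related to the additive perturbed utility of Fudenberg et al. (2015). Allen and Rehbeck (2019) prove nonparametric identification results from population demand. Ruan et al. (2022) use the multipliers of (1) to characterize the assortment data that the model can represent. They also report that Liu et al. (2022) identify the model up to a shift from sufficiently many pricing experiments; we know that work only through their account. Lin et al. (2026) estimate perturbations from a finite dictionary of basis functions.

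The closest work is Yan et al. (2022), from which we take the model, the identification criterion and the pricing objective. We know of no earlier matching upper and lower bounds for their identification problem.

### 2.2. Learning from Designed Experiments

Roth et al. (2015) show how to find prices that induce a target bundle. Ji et al. (2017) use price sweeps for separable valuations and prove an $\Omega(n/\epsilon)$ query bound for revenue maximization. Their feasible set is a cube, so goods do not compete and there is no unknown multiplier. Chierichetti et al. (2026) and Yu et al. (2026) design assortment experiments for logit and nested logit models, respectively.

Several of our tools are classical. The staircase walks are versions of saddleback search (Bird 2006), and the sparse grid in Theorem 2 is a baby-step giant-step difference cover (Shanks 1971). Recovering a scale from additive comparisons goes back to conjoint measurement (Luce and Tukey 1964), and controlling errors by repeated halving goes back to Hyers (1941). One-sided observations are known to speed up nonparametric estimation (Jirak et al. 2014). Our lower bounds use standard local perturbations (Tsybakov 2009), and their logarithmic factor parallels the cost of recovering many noisy bits (Feige et al. 1994).

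## 3. Prices, Multipliers and the Pricing Objective

By the Karush–Kuhn–Tucker conditions, $\boldsymbol x\in\Delta_n$ solves (1) if and only if, for some $\lambda$,

$$p_j+g_j(x_j)\ge\lambda\quad\text{for all }j,\qquad\text{with equality if }x_j>0.\tag{2}$$

**Lemma 1.** *The multiplier in (2) is $\lambda(\boldsymbol p)=\max_{\boldsymbol y\in\Delta_n}\min_j\{p_j+g_j(y_j)\}$. In particular, it is nondecreasing and $1$-Lipschitz in each price.*

*Proof:* The choice $\boldsymbol y=\boldsymbol x$ attains $\lambda$. For any $\boldsymbol y\in\Delta_n$, some $j$ has $x_j>0$ and $y_j\le x_j$, and then $p_j+g_j(y_j)\le\lambda$. Q.E.D.

Condition (2) shows that the prices $p_j=g_0(x_0)-g_j(x_j)$ induce $\boldsymbol x$. With known unit costs $w_j$, the pricing objective of Yan et al. (2022) is

$$R_{\boldsymbol g}(\boldsymbol x)=\sum_{j=1}^nx_j\big(g_0(x_0)-g_j(x_j)-w_j\big).\tag{3}$$

We do not require $R_{\boldsymbol g}$ to be concave.

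## 4. Designing the Pricing Experiments

An experiment posts a price vector and returns observed shares $\hat{\boldsymbol x}$.

**Assumption 1.** Problem (1) has a unique solution for every $\boldsymbol p\ge0$, and $g_j(1)\le g_0(0)$ for $j=1,\dots,n$.

**Assumption 2.** Each $g_j$ is nondecreasing and $D$-Lipschitz, and $g_0(1)-g_j(0)\le P$ for $j=1,\dots,n$. The constants $D$ and $P\ge4D$ are known.

**Assumption 3.** In every experiment, $\max_j|\hat x_j-x_j(\boldsymbol p)|\le\epsilon_S$. The errors may be adversarial.

Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2. The inequality in Assumption 1 follows from the requirement of Yan et al. (2022) that nonnegative prices induce every interior demand: let that demand tend to a vertex. Assumption 3 is weaker than their Euclidean bound. Every Lipschitz model has a finite $P$, and we additionally assume that the seller knows one.

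**Definition 1.** An estimate $\hat{\boldsymbol g}$ is *$\eta$-accurate* if, for some constant $\Delta$, we have $|\hat g_j(y)-g_j(y)-\Delta|\le\eta$ for all $j$ and all $y\in[0,1]$. A procedure *succeeds at level $\epsilon$* on a class if, for every model in the class, its output is $D\epsilon$-accurate with probability at least $2/3$.

The shift cancels in (3) and the shares sum to one. Hence an $\eta$-accurate estimate satisfies

$$\sup_{\boldsymbol x\in\Delta_n}|R_{\hat{\boldsymbol g}}(\boldsymbol x)-R_{\boldsymbol g}(\boldsymbol x)|\le2\eta.\tag{4}$$

All our lower bounds allow randomized procedures. They hold even for the easier task of estimating $R_{\boldsymbol g}$ uniformly within $2D\epsilon$. From now on $\eta=D\epsilon$, and $\epsilon_0>0$ is a sufficiently small absolute constant. The constants implicit in the theorems are absolute.

The next lemma explains how a probe works.

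**Lemma 2.** *Let $\boldsymbol g\in\mathcal M$.*

*(i) A product priced above $P$ has zero share; we call it withdrawn. If some product has price zero, then $x_0=0$.*

*(ii) Let product $k$ be withdrawn at $\boldsymbol p$, and put $\phi=\lambda(\boldsymbol p)-g_k(0)$. Let $\boldsymbol x$ be the demand after its price is changed to $r\ge0$. If $x_k>0$, then $r\le\phi$. If $x_k<1$, then $\phi\le r+2Dx_k$.*

*Proof:* (i) If $p_j>P$, then $p_j+g_j(x_j)>g_0(1)\ge\lambda$, so $x_j=0$. If $p_j=0$, moving the outside share to $j$ does not increase (1), because $g_j(1)\le g_0(0)$. Uniqueness then forces $x_0=0$.

(ii) Let $\lambda'$ be the new multiplier. At $\boldsymbol p$, the term $k$ never attains the minimum in Lemma 1, so $\lambda'\le\lambda(\boldsymbol p)$. If $x_k>0$, then $r+g_k(0)\le\lambda'$, which gives the first claim. If $x_k<1$, then for every $\boldsymbol y\in\Delta_n$ some $j\ne k$ has $x_j>0$ and $y_j\le x_j+x_k$. Therefore $\lambda(\boldsymbol p)\le\lambda'+Dx_k\le r+g_k(0)+2Dx_k$. Q.E.D.

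### 4.1. Identification with Adaptive Experiments

In each experiment below, products that are not mentioned are withdrawn. Define

$$h_j(y)=g_0(1-y)-g_j(y).$$

This function is nonincreasing and $2D$-Lipschitz, with values in $[0,P]$. If product $j$ is offered alone at price $p$, then (2) gives

$$x_j>0\ \Rightarrow\ p\le h_j(x_j),\qquad x_j<1\ \Rightarrow\ p\ge h_j(x_j).\tag{5}$$

Single-product experiments thus reveal the $h_j$. One further sweep with a probe reveals $g_0$.

**Step 1 (locate).** For each product $j$, bisect $[0,P]$ by offering $j$ at the midpoint. Keep the upper half if $\hat x_j>1/2$ and the lower half otherwise. Stop when the length is at most $D$, and let $\ell_j$ be the left endpoint.

**Step 2 (sweep).** Let $G_j$ be the grid of spacing $\eta$ that starts at $(\ell_j-2D)^+$ and ends at its first point above $\ell_j+3D$. Offer $j$ at each price in $G_j$. With $z(y)$ the projection of $y$ onto $[\epsilon,1-2\epsilon]$, set

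$$\hat h_j(y)=\min\{p\in G_j:\hat x_j(p)\le z(y)\}.$$

**Step 3 (probe).** Initialize $r=(\ell_2-5D)^+$. For each $p\in G_1$ in increasing order, offer products 1 and 2 at prices $(p,r)$. While $\hat x_2>\epsilon$, increase $r$ by $\eta$ and repeat the experiment. Then set $\hat\phi(p)=r$ and move to the next $p$, keeping the current $r$.

**Step 4 (estimate).** Set $\hat g_0(y)=\hat\phi(\hat h_1(1-y))$ and $\hat g_j(y)=\hat g_0(1-y)-\hat h_j(y)$.

**Theorem 1.** *Let $n\ge2$ and let Assumptions 1–3 hold.*

*(a) If $\epsilon_S\le\epsilon\le1/4$, Steps 1–4 use at most*

$$13n/\epsilon+n\log_2(P/D)$$

*experiments, each offering at most two products. The output is $18D\epsilon$-accurate, and $|R_{\hat{\boldsymbol g}}-R_{\boldsymbol g}|\le36D\epsilon$ on $\Delta_n$.*

*(b) If $\epsilon\le\epsilon_0$, success at level $\epsilon$ on $\mathcal M$ requires $\Omega(n/\epsilon)$ experiments, even when $\epsilon_S=0$.*

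*(c) If $8\epsilon<\epsilon_S\le1$, no procedure succeeds at level $\epsilon$ on $\mathcal M$, even when the noise is bounded by $\epsilon_S$ in Euclidean norm.*

**Remark 2.** If convex perturbation functions are wanted, replace $\hat g_j(y)$ by $\inf_{z\in[0,1]}\{\hat g_j(z)+D(y-z)^+\}$, which is nondecreasing and $D$-Lipschitz. This operation fixes $g_j+\Delta$ and is nonexpansive in the supremum norm, so no accuracy is lost.

### 4.2. Identification with Nonadaptive Experiments

A *nonadaptive* procedure chooses all prices, possibly at random, before seeing any data. Its difficulty is that experiments with only two positive shares can miss a common perturbation of the $g_j$ that is symmetric about $1/2$. Prices that produce three positive shares may occupy a small region at an unknown location. A large catalog helps, because it lets the seller form three groups of products of similar attractiveness.

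**Theorem 2.** *Let $n\ge2$, let Assumptions 1–3 hold, and put $M=P/(D\epsilon)$.*

*(a) If $\epsilon_S\le\epsilon\le1/4$, a fixed list of at most $T_0=n(M+2)+(M+2)^2$ experiments yields the accuracy in Theorem 1(a).*

*(b) If $\epsilon_S=0$ and $\epsilon\le\epsilon_0$, the least number of experiments with which a nonadaptive procedure succeeds at level $\epsilon$ on $\mathcal M$ is*

$$\Theta\left(nM+\frac{M^2}{\log^2n}\right).$$

By a union bound, $\lceil T_0\ln(T_0/\delta)\rceil$ independent uniform draws from the list in (a) contain the whole list with probability at least $1-\delta$. Independent random prices therefore also give a bound polynomial in $n$ and $1/\epsilon$, under a distribution that the seller can specify without knowing $\boldsymbol g$.

### 4.3. Estimation from Purchase Records

We now replace Assumption 3 by sampling. Each customer sees a price vector $\boldsymbol p$, which may depend on the past, and chooses alternative $j$ with probability $x_j(\boldsymbol p)$. Let $\mathcal M_\kappa$ consist of the models in $\mathcal M$ for which every $C_j$ is $(D/\kappa)$-strongly convex.

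Estimating a share within $\epsilon$ takes on the order of $\epsilon^{-2}$ customers. Distinguishing a share of zero from a share of $\epsilon$ takes only on the order of $\epsilon^{-1}$. Under strong convexity, tests of the second kind are enough, because the identity $\sum_jx_j=1$ supplies the scale on which shares are measured.

**Theorem 3.** *Let $\epsilon\le\min\{\epsilon_0,1/\log_2(P/D)\}$. For a class of models, let $N^*$ be the least number of customers with which a procedure succeeds at level $\epsilon$.*

*(a) On $\mathcal M$ with $n\ge2$, we have $N^*=\Theta\big(n\epsilon^{-3}\log(n/\epsilon)\big)$.*

*(b) On $\mathcal M_\kappa$ with $n\ge3$ and known $\kappa\ge4$,*

$$N^*=\Omega\big(n\epsilon^{-2}\log(n/\epsilon)\big)\quad\text{and}\quad N^*=O\big(\kappa^2n\epsilon^{-2}\log(\kappa n/\epsilon)\big).$$

*The upper bound in (b) uses $O(\kappa n/\epsilon)$ experiments. Each records only whether one designated product sold at least once to a prescribed number of customers.*

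## 5. Concluding Remarks

For a fixed price range, identifying a separable Lipschitz model takes a number of adaptive experiments proportional to the number of products and to the inverse tolerance. The effect of share noise on the pricing objective need not grow with the number of products.

The results have limits. Our designs use a wide range of prices, including prices that withdraw a product, and they do not apply to arbitrary historical data. The Lipschitz assumption, inherited from Yan et al. (2022), excludes the entropy perturbation of the multinomial logit model. As in their Theorem 5, the pricing guarantee concerns the objective as a function of shares. We leave open the optimal dependence on $P/D$ in Theorem 1, and both the dependence on $\kappa$ and the case $n=2$ in Theorem 3(b).

## Appendix A: Proofs

Call two models *separated* if their objectives (3) differ by more than $4\eta$ at some point. No estimate of the objective is within $2\eta$ of both. Running a procedure on both models with the same random seed gives the following principle.

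**Two-model principle.** If a procedure with exact data succeeds on two separated models, then under the first model it posts, with probability at least $1/3$, a price vector at which their demands differ.

All models in our lower bounds have strictly increasing $g_j$, so their demands are unique and continuous. A *tent* on an open interval is the nonnegative, symmetric triangular function that vanishes outside the interval.

### Proof of Theorem 1

**Part (a).** By (5), the interval $[\ell,u]$ in Step 1 always satisfies $\ell\le h_j(0)$ and $u\ge h_j(1)$. Since $h_j(0)-h_j(1)\le2D$,

$$\ell_j\le h_j(0)\le\ell_j+3D,\qquad h_j(1)\ge(\ell_j-2D)^+.\tag{6}$$

The last price in $G_j$ gives $x_j=0$, so $\hat h_j$ is well defined. Let $p=\hat h_j(y)$ and $z=z(y)$. At $p$ the true share is at most $z+\epsilon<1$. Hence

$$p\ge h_j(z+\epsilon)\ge h_j(y)-4\eta.$$

If $p$ is the first grid point, then $p\le h_j(y)$ by (6). Otherwise the true share at $p-\eta$ exceeds $z-\epsilon\ge0$, and so $p-\eta\le h_j(z-\epsilon)\le h_j(y)+6\eta$. Thus

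$$|\hat h_j(y)-h_j(y)|\le7\eta.\tag{7}$$

Let $\lambda_1(p)$ be the multiplier when product 1 is offered alone at price $p$, and put $\phi(p)=(\lambda_1(p)-g_2(0))^+$. By Lemma 1, $\phi$ is nondecreasing, $1$-Lipschitz and at most $h_2(0)$. At price $h_1(1-y)$, the shares $x_0=y$ and $x_1=1-y$ satisfy (2). Therefore

$$\phi(h_1(1-y))=g_0(y)-g_2(0).\tag{8}$$

In particular, $\phi(h_1(0))=h_2(0)\ge\ell_2$. Since $h_1(0)-\min G_1\le5D$, the initial $r$ in Step 3 is at most $\phi(\min G_1)$.

The value $r$ is increased only when $x_2>0$, and then $r\le\phi(p)$ by Lemma 2. Because $\phi$ is nondecreasing, $r\le\phi(p)+\eta$ throughout. When $\hat\phi(p)$ is recorded, $x_2\le2\epsilon<1$, so Lemma 2 gives $\phi(p)\le r+4\eta$. Hence $|\hat\phi-\phi|\le4\eta$ on $G_1$.

By (7) and (8), $\hat g_0$ is within $11\eta$ of $g_0-g_2(0)$. It follows that each $\hat g_j$ is within $18\eta$ of $g_j-g_2(0)$. The bound on the objective follows from (4).

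Steps 1 and 2 use at most $\log_2(P/D)+5/\epsilon+3$ experiments per product. Since $\phi\le\ell_2+3D$, Step 3 increases $r$ at most $8/\epsilon+1$ times and uses at most $13/\epsilon+3$ experiments. For $n\ge2$ and $\epsilon\le1/4$, the total is at most the stated bound.

**Part (b).** Take the base model

$$g_0(y)=Dy/2,\qquad g_j(y)=-D+Dy/2\quad(j\ge1).\tag{9}$$

Put $\omega=64\epsilon$ and choose $\lfloor0.3/\omega\rfloor$ disjoint open intervals of length $\omega$ in $[0.6,0.9]$. A *window* is a pair $(j,I)$ consisting of a product and one of these intervals. There are $K=\Theta(n/\epsilon)$ windows.

For $\theta\in\{0,1\}^K$, form $\boldsymbol g^\theta$ as follows. For each window $(j,I)$ selected by $\theta$, add to $g_j$ a tent on $I$ with slopes $\pm D/4$ and height $8\eta$. These models lie in $\mathcal M_4$. Any two are separated: choose a window where they differ, let $x_j$ be its midpoint and $x_0=1-x_j$, and note that $0.6\cdot8\eta>4\eta$.

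Say that $\boldsymbol x$ *hits* $(j,I)$ if $x_j\in I$. A demand vector hits at most one window, because at most one share exceeds $1/2$. By (2), adding a tent on a window that is not hit leaves the demand unchanged. By the two-model principle, each window must be hit with probability at least $1/3$ under (9). At least $K/3$ experiments are therefore needed.

**Part (c).** Compare (9) with the model in which $g_1$ is lowered by $\tau=D\epsilon_S/2>4\eta$. Both lie in $\mathcal M$, and they are separated. Let $\boldsymbol x$ and $\boldsymbol x'$ be their demands at the same prices. Adding the two variational inequalities for (1) gives

$$\tfrac D2\|\boldsymbol x-\boldsymbol x'\|_2^2\le\tau(x_1'-x_1).$$

Hence $\|\boldsymbol x-\boldsymbol x'\|_2\le\epsilon_S$. The adversary can report $\boldsymbol x$ under both models, so no procedure succeeds on both. Q.E.D.

### Proof of Theorem 2

**Part (a).** Let $G=\{0,\eta,2\eta,\dots\}$ end at its first point above $P$. Offer each product alone at every price in $G$, and offer products 1 and 2 at every pair in $G\times G$. These data suffice to carry out Steps 2–4 with $G_j=G$ and initial value $r=0$, because $r$ is increased only when $r\le\phi(p)\le P$. The accuracy proof of Theorem 1(a) applies unchanged.

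**Part (b), upper bound.** We first show what a single exact observation certifies. Let $\bar{\boldsymbol g}$ be continuous and nondecreasing, and put $e_j=\bar g_j-g_j$.

**Lemma 3.** *Let $A$ be a set of at least two alternatives. Suppose that $\boldsymbol x'\in\Delta_n$ is supported on $A$ and satisfies (2) at $\boldsymbol p$ for both $\boldsymbol g$ and $\bar{\boldsymbol g}$. Let $\boldsymbol x\in\Delta_n$ be any target supported on $A$, and put $\delta_k=p_k+g_k(x_k)$ for $k\in A$. If $\delta_i$ is the unique smallest and $\delta_j$ the unique largest of these numbers, then*

$$e_i(x_i)-e_j(x_j)\le\delta_j-\delta_i.$$

*Proof:* Suppose that $x_i'<x_i$ or $x_i'=0$. Then some $k\ne i$ has $x_k'>0$ and $x_k'\ge x_k$. This gives

$$\delta_k\le p_k+g_k(x_k')\le p_i+g_i(x_i')\le\delta_i,$$

a contradiction. Hence $x_i'\ge x_i$ and $x_i'>0$. Likewise, if $x_j'>x_j$, then some $k\in A$ has $x_k'<x_k$, which gives the contradiction $\delta_j\le\delta_k$. So $x_j'\le x_j$. Condition (2) for $\bar{\boldsymbol g}$ now yields

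$$p_i+\bar g_i(x_i)\le p_i+\bar g_i(x_i')\le p_j+\bar g_j(x_j')\le p_j+\bar g_j(x_j).$$

This is the claim. Q.E.D.

If $n=2$, part (a) suffices. Otherwise put $L=1+\lfloor\log_2(n/3)\rfloor$. If $M<L^5$, part (a) again suffices, because $L^5=O(n)$. Assume from now on that $M\ge L^5$.

*Groups.* For a nonempty set $S$ of products, define

$$g_S(y)=\max\Big\{\min_{j\in S}g_j(x_j):x_j\ge0,\ \sum_{j\in S}x_j=y\Big\},$$

and define $\bar g_S$ in the same way. Rescaling a feasible split shows that $g_S$ is nondecreasing and $D$-Lipschitz, and that $\bar g_S$ is nondecreasing. The values of $g_S$ lie in $[g_0(1)-P,g_0(0)]$, and $g_S(0)=\min_{j\in S}g_j(0)$.

If the members of $S$ have a common price, the argument of Lemma 1 shows that their total share satisfies (2) with $g_S$. The same holds for $\bar{\boldsymbol g}$. Lemma 3 therefore applies with disjoint groups as alternatives.

Draw $k$ uniformly from $\{0,\dots,L-1\}$, and then draw three disjoint uniformly random groups of size $2^k$. Let $\mu_k$ be the mean of $g_S(0)$ over all sets of size $2^k$. For any two of the groups,

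$$\mathbb E\big[\,|g_S(0)-g_{S'}(0)|\ \big|\ k\,\big]=2(\mu_k-\mu_{k+1}).$$

The average over $k$ telescopes and is at most $2P/L$. The range of three numbers is half the sum of their pairwise distances. By Markov's inequality, with probability at least $2/3$ the three values $g_S(0)$ lie in an interval of length $\rho=9P/L$. We work on this event.

*The design.* Put $m=L^2$ and

$$B=\{k\in\mathbb Z:\ m\text{ divides }k,\ \text{or }(k\bmod m^2)<m\}.$$

For each labeling $(a,b,c)$ of the groups, include the following experiments.

1. Offer each product and each group alone at every price in $G$.
2. Offer $a$ and $b$ at every difference $p_a-p_b\in\eta\mathbb Z\cap[-P-\eta,P+\eta]$.
3. Offer all three groups at every $(s,t)=(p_a-p_b,\,p_c-p_b)\in\eta\mathbb Z^2$ with $|s|,|t|\le2\rho+2\eta$.
4. Offer all three groups at every $(s,t)\in\eta\mathbb Z^2$ with $|s|,|t|\le P+2\eta$ and $s$ within $3\eta$ of $\eta B$.

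In items 2–4 the lowest price is set to zero, so $x_0=0$ by Lemma 2. The set $B$ has period $m^2\le M$ and density at most $2/m$. The design thus has $O(nM+M^2/L^2)$ experiments.

Output any continuous nondecreasing $\bar{\boldsymbol g}$ that satisfies (2) at all observations and has $\bar g_j(1)\le\bar g_0(0)$ for all products. One can be found by linear programming in the multipliers and the values at $0$, $1$ and the observed shares, followed by interpolation. The true model shows that this program is feasible.

*Accuracy.* Put $f(y)=e_0(1-y)$. For a product or group $j$, apply Lemma 3 to item 1 with target $x_j=y$, using the grid prices immediately above and below $h_j(y)$. This gives

$$|e_j(y)-f(y)|\le\eta.\tag{10}$$

If $h_j(y)=0$, there is no lower grid price, but then $e_j(y)-f(y)=\bar g_j(y)-\bar g_0(1-y)\le0$. Item 2 similarly gives $|e_a(y)-e_b(1-y)|\le\eta$. Hence

$$|f(y)-f(1-y)|\le3\eta.\tag{11}$$

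For a target $(x_a,x_b,x_c)$, put $s^*=g_b(x_b)-g_a(x_a)$ and $t^*=g_b(x_b)-g_c(x_c)$. Call the target *covered* if the design contains every grid point $(s,t)$ within $2\eta$ of $(s^*,t^*)$ in both coordinates. Since $\delta_a-\delta_b=s-s^*$ and $\delta_c-\delta_b=t-t^*$, these points realize all six strict orderings of $\delta_a,\delta_b,\delta_c$ with range at most $2\eta$. By Lemma 3 and (10), a covered target satisfies

$$|f(x_i)-f(x_j)|\le4\eta\qquad(i,j\in\{a,b,c\}).\tag{12}$$

Fix $y\in[0,1/2]$. There are two cases.

- Suppose that every group has $g_S(1/2)-g_S(0)\le\rho$. The target $(1/2,\,y,\,1/2-y)$ then has $|s^*|,|t^*|\le2\rho$ and is covered by item 3. So $|f(y)-f(1/2)|\le4\eta$.
- Otherwise label the groups so that $g_a(1/2)-g_a(0)>\rho$. Let $d$ be an integer nearest to $(g_b(1/2)-g_b(y))/\eta$. As $z$ ranges over $[0,1/2]$, the quantity $(g_b(y)-g_a(z))/\eta$ covers an interval longer than $\rho/\eta\ge m^2$. Choose $z$ so that it equals an integer $k$ with $(k\bmod m^2)<m$ and $m\mid k+d$. Then $k,k+d\in B$, so item 4 covers both $(z,\,y,\,1-z-y)$ and $(z,\,1/2,\,1/2-z)$. Two applications of (12) give $|f(y)-f(1/2)|\le8\eta$.

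By (10) and (11), $\bar{\boldsymbol g}$ is $12\eta$-accurate with shift $f(1/2)$. Dividing $\epsilon$ by a constant completes the upper bound.

**Part (b), lower bound.** Put $\tau=50\eta$, so that $3\tau/2\le D$ for small $\epsilon_0$. Consider a successful nonadaptive procedure with $T$ experiments. In both constructions below, the model is drawn independently of the prices.

*The term $nM$.* Draw a product $J$ uniformly and, independently, $U$ uniformly from $[0,P/2]$. Set

$$g_0(y)=\tau y,\qquad g_j(y)=-3P/4+U\mathbf 1\{j=J\}+\tau y\quad(j\ge1).$$

Form a second model by adding to $g_J$ a tent on $(1/2,1)$ with slopes $\pm\tau/2$. Both models lie in $\mathcal M$. Their objectives differ by $3\tau/32>4\eta$ when $x_J=3/4$.

Their demands differ only if $x_J\in(1/2,1)$ under the first model. By (2), this requires that $J$ be the unique cheapest product and that

$$\Big|p_J+g_J(0)-\min_{i\ne J}\{p_i+g_i(0)\}\Big|\le\tau.$$

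For fixed prices, this event has probability at most $4\tau/(nP)$. Averaging the two-model principle gives $T\ge nP/(12\tau)=nM/600$.

*The term $M^2/\log^2n$.* Let $\xi_0,\dots,\xi_n$ be independent exponential variables with mean $\sigma=P/(4\ln(20(n+1)))$. Set

$$g_0(y)=-\xi_0+\tau y,\qquad g_j(y)=-P/2-\xi_j+\tau y\quad(j\ge1).$$

Form a second model by subtracting $\psi(y)=\frac\tau2\min\{y,1-y\}$ from all $n+1$ functions. With probability at least $19/20$, every $\xi_j$ is at most $P/4$, and then both models lie in $\mathcal M$. Their objectives differ by $\tau/4>4\eta$ at $x_1=x_2=1/2$.

Suppose that the demand under the first model has at most two positive shares, $y$ and $1-y$. It then satisfies (2) for the second model with multiplier $\lambda-\psi(y)$. The demands can therefore differ only when at least three shares are positive. In that case the three largest of the numbers $V_j=-p_j-g_j(0)$ lie within $\tau$ of one another.

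For fixed prices, the $V_j$ are independent shifted exponentials. Condition on the unordered pair of indices of the two largest and on all the other values, whose maximum we call $v$. The two largest are then independent shifted exponentials conditioned to exceed $v$, and each has density at most $1/\sigma$. Both lie in $(v,v+\tau]$ with probability at most $(\tau/\sigma)^2$.

Averaging the two-model principle gives $T(\tau/\sigma)^2\ge19/60$. Hence $T=\Omega(M^2/\log^2n)$. Q.E.D.

### Proof of Theorem 3

**Upper bound in (a).** Run Steps 1–4 with $\epsilon/18$ in place of $\epsilon$, and halt if the bound $T=O(n/\epsilon)$ of Theorem 1(a) would be exceeded. Each experiment reads one share. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log T)$ customers per experiment make all these shares accurate within $\epsilon/18$, with probability at least $2/3$.

**Upper bound in (b).** Use product $n$ as the probe, and normalize the model so that $g_n(0)=0$. All values of the $g_j$ then lie in $[-P,P]$. Let $q_j:\mathbb R\to[0,1]$ be the inverse of $g_j$, extended by $0$ on the left and $1$ on the right. It is $(\kappa/D)$-Lipschitz, and (2) gives $x_j=q_j(\lambda-p_j)$.

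*A one-bit test.* Let $A\subseteq\{0,\dots,n-1\}$ have one, two or three elements, and let real numbers $u_j$, $j\in A$, be given. Price the probe at $r=\max\{0,\max_{j\in A}u_j\}$. Price each product $j\in A$ at $r-u_j$ and withdraw the others. Show these prices to $\lceil(4\kappa/\epsilon)\ln(3T)\rceil$ customers, where $T$ is a cap on the number of tests. Answer *low* if the probe sells and *high* otherwise.

With probability at least $2/3$, no test with $x_n>\epsilon/(4\kappa)$ answers high. We work on this event. Writing $Q=\sum_{j\in A}q_j(u_j)$, we claim that

$$\text{low}\ \Rightarrow\ Q<1,\qquad\text{high}\ \Rightarrow\ Q\ge1-\epsilon.\tag{13}$$

If the answer is low, then $x_n>0$ and $\lambda\ge r$. So $x_j\ge q_j(u_j)$ for all $j\in A$, and $Q\le1-x_n<1$.

If the answer is high, we use $\lambda\le r+Dx_n$. It gives $x_j\le q_j(u_j)+\kappa x_n$ for each product in $A$. The same bound holds for $j=0$ if $0\in A$ and $r=u_0$. In every other case some product is free, so $x_0=0$ by Lemma 2. Summing the shares gives $1\le Q+(3\kappa+1)x_n\le Q+\epsilon$. This proves (13).

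*Grids.* For $A=\{j\}$, a low answer implies $u_j<g_j(1)$ and a high answer implies $u_j>g_j(0)$. Bisecting $[-P,P]$ with $O(\log(P/D))$ tests therefore gives $\ell\le g_j(1)$ and $u\ge g_j(0)$ with $0\le u-\ell\le D$. The interval $[\ell-D,u+D]$ contains the range of $g_j$.

Cover this interval by a grid $U_j$ of $O(\kappa/\epsilon)$ points, including the endpoints, with spacing at most $D\epsilon/\kappa$. Along $U_j$, the function $q_j$ rises from $0$ to $1$ in steps of at most $\epsilon$.

**Lemma 4.** *Let $\gamma\ge\epsilon$. Let $0\le\alpha_0\le\dots\le\alpha_k$ have steps at most $\gamma$, with $\alpha_0\le\gamma$ and $\alpha_k\ge1$. Let $0\le\beta_0\le\dots\le\beta_l=1$. Suppose that each sum $\alpha_s+\beta_t$ can be tested as in (13). Then at most $k+l+1$ tests produce a nonincreasing map $t\mapsto s(t)$ with $|\alpha_{s(t)}+\beta_t-1|\le\gamma$ for all $t$.*

*Proof:* Start at $(s,t)=(0,l)$. After a low answer, increase $s$ by one. After a high answer, record $s(t)=s$ and decrease $t$ by one, stopping once $s(0)$ is recorded. A low answer is impossible at $s=k$. The inequality $\alpha_s+\beta_t\le1+\gamma$ holds initially and is preserved by both moves. Each recorded pair has $\alpha_s+\beta_t\ge1-\epsilon$. Q.E.D.

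*Complements.* For distinct $i,j<n$, Lemma 4 with $\gamma=\epsilon$ gives a nonincreasing map $\pi_{ij}:U_i\to U_j$ such that

$$|q_j(\pi_{ij}u)-(1-q_i(u))|\le\epsilon.\tag{14}$$

Compute $\pi_{0j}$ for $1\le j<n$, and also $\pi_{12}$ and $\pi_{20}$. This uses $n\ge3$. The map $F=\pi_{20}\circ\pi_{12}\circ\pi_{01}$ sends $U_0$ to itself and satisfies $|q_0(Fu)-(1-q_0(u))|\le3\epsilon$.

*Halving.* Put $\alpha(u)=q_1(\pi_{01}u)+q_2(\pi_{02}u)$. By (14), it is within $2\epsilon$ of $2(1-q_0(u))$. As $u$ runs downward through $U_0$, the sequence $\alpha(u)$ is nondecreasing, starts at most at $2\epsilon$, ends above $1$, and has steps at most $6\epsilon$.

The sum $\alpha(u)+q_0(v)$ can be tested with $A=\{0,1,2\}$. Lemma 4 with $\gamma=6\epsilon$ therefore gives $H:U_0\to U_0$ with $|2(1-q_0(Hv))+q_0(v)-1|\le8\epsilon$. Consequently,

$$\Big|q_0(Hv)-\frac{1+q_0(v)}2\Big|\le4\epsilon,\qquad\Big|q_0(FHv)-\frac{1-q_0(v)}2\Big|\le7\epsilon.\tag{15}$$

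*Reconstruction.* The images of $[0,1]$ under $z\mapsto(1+z)/2$ and $z\mapsto(1-z)/2$ cover $[0,1]$. Given $y\in[0,1]$, we can thus choose a composition of $\lceil\log_2(1/\epsilon)\rceil$ of these maps whose image contains $y$. That image has length at most $\epsilon$.

Apply the corresponding composition of $H$ and $FH$ to any point of $U_0$, and call the result $u_0(y)$. No further tests are needed. Each map halves the previous error, so (15) gives

$$|q_0(u_0(y))-y|\le7\epsilon\,(1+\tfrac12+\tfrac14+\cdots)+\epsilon=15\epsilon.$$

For $1\le j<n$, put $u_j(y)=\pi_{0j}u_0(1-y)$. Then $|q_j(u_j(y))-y|\le16\epsilon$ for all $j<n$.

If $y\in[17\epsilon,1-17\epsilon]$, then $q_j(u_j(y))\in(0,1)$. So $u_j(y)=g_j(q_j(u_j(y)))$ is within $16\eta$ of $g_j(y)$. Projecting other values of $y$ onto this interval gives estimates of $g_0,\dots,g_{n-1}$ with error at most $33\eta$.

To estimate $g_n$, repeat the construction with product 1 as the probe and products 2 and 3 in the roles of 1 and 2. Shift the second set of estimates so that the two estimates of $g_0(1/2)$ agree. The combined estimate is $99\eta$-accurate.

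Both runs together need $O(\kappa n/\epsilon+n\log(P/D))=O(\kappa n/\epsilon)$ tests, and we take this bound as the cap $T$. Replacing $\epsilon$ by $\epsilon/99$ proves the upper bound.

**Lower bounds.** For $\theta\in\{0,1\}^K$ with $\theta_i=0$, let $\theta^i$ be obtained by setting coordinate $i$ to one. Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 5.** *Consider demand functions $\boldsymbol x^\theta$ indexed by $\theta\in\{0,1\}^K$. Suppose that a deterministic procedure with $N$ customers recovers a uniformly random $\theta$ with probability at least $3/5$. Suppose also that, for every $\theta$ and every price vector the procedure can post,*

$$\sum_{i:\theta_i=0}\mathrm{KL}\big(\boldsymbol x^\theta(\boldsymbol p)\,\|\,\boldsymbol x^{\theta^i}(\boldsymbol p)\big)\le\beta.$$

*Then $N\beta\ge K(\tfrac1{10}\ln K-2)$.*

*Proof:* Let $\mathbb P_\theta$ be the law of the observations. The chain rule gives $\sum_{i:\theta_i=0}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le N\beta$.

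Let $a_\theta$ and $b_{\theta i}$ be the probabilities of the output $\theta$ under $\mathbb P_\theta$ and $\mathbb P_{\theta^i}$, respectively. Data processing and the inequality $\ln(Kb)\le Kb$ give

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\ge a_\theta\ln(1/b_{\theta i})-\ln2\ge a_\theta\ln K-Kb_{\theta i}-1.$$

Distinct outputs are disjoint events, so grouping terms by $\theta^i$ gives $\sum_{\theta,i}b_{\theta i}\le2^K$. If $Z_\theta$ counts the zeros of $\theta$, then $\mathbb E[a_\theta Z_\theta]\ge K/2-K\,\mathbb E[1-a_\theta]\ge K/10$. Summing the display over $i$ and averaging over $\theta$ proves the claim. Q.E.D.

We use the windows and tents from the proof of Theorem 1(b). Since the models $\boldsymbol g^\theta$ are pairwise separated, a successful estimate determines $\theta$.

Fix $\theta$ and $\boldsymbol p$, and let $\boldsymbol x=\boldsymbol x^\theta(\boldsymbol p)$. Only a window $(j,I)$ hit by $\boldsymbol x$ can contribute to the sum in Lemma 5, and there is at most one. Let $\boldsymbol x'$ be the demand after its tent is added. Then $x_j'\in I$. Otherwise $\boldsymbol x'$ would satisfy (2) for $\boldsymbol g^\theta$ and differ from $\boldsymbol x$, contradicting uniqueness.

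*Lower bound in (b).* Use the base model (9), so that every $\boldsymbol g^\theta$ lies in $\mathcal M_\kappa$. By Lemma 1, adding a tent cannot lower the multiplier. Hence $x_k'\ge x_k$ for all $k\ne j$, and

$$\mathrm{KL}(\boldsymbol x\|\boldsymbol x')\le x_j\ln(x_j/x_j')\le2\omega.$$

Fix a seed for which the average success probability over $\theta$ is at least $2/3$. Lemma 5 with $\beta=2\omega$ gives $N=\Omega(n\epsilon^{-2}\log(n/\epsilon))$.

*Lower bound in (a).* Given a successful procedure with $N$ customers, put $\zeta=D(n+1)^{-N-2}/15$. Replace (9) by

$$g_j(y)=v_j+\zeta y+\tfrac D2\,(y-\tfrac12)^+\qquad(j=0,\dots,n),$$

where $v_0=0$ and $v_1,\dots,v_n$ are independent and uniform on $[-2D,-D]$. With the same tents, every $\boldsymbol g^\theta$ lies in $\mathcal M$.

For a fixed seed, the procedure can post at most $(n+1)^N$ different price vectors. Call $\boldsymbol v$ *generic* if, at each of them, the numbers $p_k+v_k$ differ pairwise by more than $\zeta$. By a union bound, this fails with probability at most $(n+1)^{N+2}\zeta/D=1/15$. We may therefore fix a seed and a generic $\boldsymbol v$ for which the average success probability over $\theta$ is at least $2/3-1/15=3/5$.

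Suppose that $x_j\in I$. All other shares are below $1/2$, so by (2) and genericity exactly one of them is positive. It belongs to the alternative $k\ne j$ that minimizes $p_k+v_k$. The same is true of $\boldsymbol x'$. Thus $\boldsymbol x$ and $\boldsymbol x'$ are distributions on the same two points, with $x_j,x_j'\in I\subset[0.6,0.9]$. It follows that

$$\mathrm{KL}(\boldsymbol x\|\boldsymbol x')\le\frac{(x_j-x_j')^2}{x_j'(1-x_j')}\le12\omega^2.$$

Lemma 5 with $\beta=12\omega^2$ gives $N=\Omega(n\epsilon^{-3}\log(n/\epsilon))$. Q.E.D.
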